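\documentclass[prb]{revtex4}

\usepackage{amsmath,amssymb}

\def\Tr{\mathop{\rm Tr}\nolimits}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\vp{\varphi}
\def\eps{\varepsilon}
\newcommand{\corr}[1]{\langle #1\rangle}
\newcommand{\red}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Keldysh sigma-model for a driven random unitary Hamiltonian:\\
A short proof of the perturbative cancellation of higher vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Ivanov and Skvortsov that the Keldysh
sigma-model for a driven unitary random-matrix Hamiltonian, expanded in the
rational parameterization, reduces to a matrix $\phi^4$ theory. The proof
holds in every order of perturbation theory, for all correlation functions
and for any locally bounded drive. It applies Wick's theorem to a single
quartic vertex and involves no counting of diagrams. For a linear drive, we
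also show analytically that every loop correction to the energy-diffusion
constant vanishes. This includes the four-loop term, which Ivanov and
Skvortsov evaluated numerically. Nonperturbative corrections are not
considered.
\end{abstract}

\maketitle

\section{Introduction}

A quantum system whose Hamiltonian $H(\vp)$ is a large random matrix spreads
in energy when the parameter $\vp$ depends on time. For the linear drive
$\vp=vt$, the spreading at long times is diffusive:
\be
  \overline{[E(t)-E(0)]^2}\simeq 2D\Delta^3 t .
\ee
Here $\Delta$ is the mean level spacing, and $D$ is a function of
$\alpha=\pi\Delta^{-4}\,\overline{(\partial E_n/\partial t)^2}$.
For the unitary ensemble, Wilkinson~\cite{wilkinson} obtained $D=\alpha$ at
both small and large $\alpha$. Skvortsov~\cite{skvor} derived a Keldysh
$\sigma$-model for this problem, whose loop expansion reads
\be
  D(\alpha)=\alpha\left(1+\frac{d_2}{\pi^2\alpha^{2/3}}
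  +\frac{d_4}{\pi^4\alpha^{4/3}}+\dots\right).
\label{D-series}
\ee
He found $d_2=0$ (see also Ref.~\onlinecite{SBK04}) and conjectured that
$D=\alpha$ exactly.

The main theorem of Ivanov and Skvortsov~\cite{IS06} concerns the structure
of the loop expansion. In the rational parameterization the action has
infinitely many vertices, but in the sum of the diagrams they can all be
replaced by one quartic vertex, for any drive $\vp(t)$. The original proof
lets the time derivatives in the vertices shrink diffusons to points and sums
over all the ways in which this can happen. Trees of shrunken diffusons
require a signed count of polygon dissections, and cycles require a separate
generating-function argument. With the resulting quartic theory, Ivanov and
Skvortsov obtained $|d_4|<3\times10^{-4}$ by Monte Carlo integration.

They also noticed that the quartic action follows directly from a matrix
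version~\cite{GRS97} of the Dyson--Maleev
parameterization~\cite{Dyson56,Maleev57}. To deduce the theorem from this
observation, one needs the Jacobians of the two
parameterizations~\cite{IS06,IS08} and a justification of the change of
variables. For finite-dimensional integrals, M\"uller-Hill~\cite{MH10}
justified it by a contour deformation. For Feynman series, there is a general
diagrammatic argument which splits a change of variables into infinitesimal
steps~\cite{tHV73,JF10}. It becomes a proof once the singular traces that it
produces are under control.

In the present paper we prove the theorem directly from the diagrammatic
rules. We borrow the Dyson--Maleev algebra from
Refs.~\onlinecite{GRS97,IS06} and the use of infinitesimal steps from
Refs.~\onlinecite{tHV73,JF10}. We transform only one of the two conjugate
fields, as Kolokolov~\cite{Kolokolov00} did for classical spins. The
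simplification is that the whole transformation is the flow generated by one
monomial, $\delta\bar b\propto\bar bb\bar b$. It is therefore enough to
contract one leg of one quartic vertex. No combinatorial sums, determinants,
contour deformations or general invariance theorems are used.

To cover the numerical result of Ref.~\onlinecite{IS06} as well, we then show
that {\it all}\/ the corrections in (\ref{D-series}) vanish. This is a
separate argument, based on a nonlocal conservation law of the quartic
theory. We know of no earlier analytic proof beyond two loops.

Sections \ref{section-model} and \ref{section-rules} fix the model and the
diagrammatic rules. The theorem is stated and completely proved in Section
\ref{section-cancellation}. Section \ref{section-D} deals with the diffusion
coefficient, and Section \ref{section-discussion} with the scope of the
results. The two Appendices are needed only for Section \ref{section-D}.

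\section{Sigma-model in the rational parameterization}
\label{section-model}

The field $Q$ is a $2\times2$ matrix whose entries are integral kernels in
time. We write $X_{12}=X_{t_1t_2}$ and $\vp_1=\vp(t_1)$; products and traces
include time integrations. Define
\be
  (\hat\partial X)_{12}=(\partial_1+\partial_2)X_{12},
  \qquad
  X'_{12}=\sqrt\Gamma\,(\vp_1-\vp_2)X_{12},
\ee
where $\Gamma=(\pi/\Delta)\,\overline{(\partial E_n/\partial\vp)^2}$ and
$\vp(t)$ is locally bounded. These operations are commutators with
$\partial_t$ and $\sqrt\Gamma\vp$. They obey the Leibniz rule, and $\Tr X'=0$.

The $\sigma$-model of Refs.~\onlinecite{skvor,IS06} has the weight
$e^{-S/g}$, with
\be
  S[Q]=-\frac12\Tr\partial_t(Q-\Lambda)-\frac18\Tr (Q')^2,
  \qquad g=\frac{\Delta}{2\pi},
  \qquad \Lambda=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\label{action}
\ee
The rational parameterization is
\be
  Q=\Lambda\,\frac{1+W/2}{1-W/2},
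  \qquad
  \frac W2=\begin{pmatrix}0&x\\-y&0\end{pmatrix}.
\label{rational}
\ee
The fields of Ref.~\onlinecite{IS06} are $b=2x$ and $\bar b=2y$. Substituting
(\ref{rational}) into (\ref{action}) gives an infinite series
$S_{\rm rat}[x,y]$ with the quadratic part
\be
  S_0=\Tr(y\hat Lx),\qquad \hat Lx=\hat\partial x+x'' .
\ee

\section{Diagrammatic rules}
\label{section-rules}

We use the rules of Ref.~\onlinecite{IS06}. A {\it word}\/ is an alternating
matrix product of $x$ and $y$, possibly with primes. An {\it observable}\/
$F[x,y]$ is a power series in the fields whose terms are products of matrix
elements of words. Its average is
\be
  \corr{F}_{\rm rat}=\corr{F\,e^{(S_0-S_{\rm rat})/g}}_0 ;
\label{average}
\ee
the rational parameterization has no Jacobian vertices. Here $\corr{\dots}_0$
is a sum over Wick pairings of the fields $x$ with the fields $y$. Each pair
is a {\it line}, or bare diffuson:
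\be
  \corr{x_{12}y_{34}}_0
  =g\int_0^\infty\! dT\,\delta(t_1-t_4-T)\,\delta(t_2-t_3-T)\,
  e^{-\Gamma\int_0^T[\vp(t_4+\tau)-\vp(t_3+\tau)]^2d\tau} .
\label{line}
\ee
We call $T$ the length of the line. Time derivatives are evaluated by
\be
  \corr{(\hat Lx)_{12}\,y_{34}}_0
  =\corr{x_{12}\,(y''-\hat\partial y)_{34}}_0
  =g\,\delta(t_1-t_4)\,\delta(t_2-t_3).
\label{eq-motion}
\ee

A line consists of a retarded strand $t_1\to t_4$ and an advanced strand
$t_2\to t_3$. Matrix multiplication joins strands of the same kind into
{\it threads}, along which time never increases. By the Keldysh causality
rule~\cite{KA99,IS06}, {\it a pairing with a closed thread is zero}, even if
that thread has only one strand.

In every other pairing, the time differences along the strands are
independent variables, and all internal times lie between the external ones.
The diagram is thus a well-defined distribution in the external times, free
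of factors such as $\theta(0)$ or $\delta(0)$.

All series are formal series in $g$. Assign degree one to $g$ and to each
field $y$. Every vertex in (\ref{average}) then has positive degree, and a
term of degree $m$ has an average proportional to $g^m$. In each order,
therefore, we deal only with finite sums.

\section{Eliminating the vertices of order higher than four}
\label{section-cancellation}

Let $\corr{\dots}$ denote the average (\ref{average}) with $S_{\rm rat}$
replaced by
\be
  S_4[x,y]=\Tr(y\hat Lx)-\Tr(x'yx'y).
\label{S4}
\ee
This is the ``$b$-theory'' of Ref.~\onlinecite{IS06}: the interaction in
$S_4/g$ equals $-(\pi\Gamma/8\Delta)\int(\vp_1-\vp_2)(\vp_3-\vp_4)\,
b_{12}\bar b_{23}b_{34}\bar b_{41}$. Put
\be
  Y_s=y(1+sxy)^{-1}=\sum_{n\ge0}(-s)^n\,y(xy)^n .
\label{Ys}
\ee
The {\it theorem}\/ states that, for any locally bounded $\vp(t)$ and any
observable $F$,
\be
  \corr{F[x,Y_1]}_{\rm rat}=\corr{F[x,y]}
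  \qquad\text{in all orders in $g$.}
\label{theorem}
\ee
The proof has three steps.

{\it Step 1: the action.} Since $(1+yx)Y_1=y$, multiplication by $1-W/2$
confirms that
\be
  (1-W/2)^{-1}=\begin{pmatrix}1-xY_1&x-xY_1x\\-Y_1&1-Y_1x\end{pmatrix}.
\ee
Hence $Q=2\Lambda(1-W/2)^{-1}-\Lambda$ equals $Q_{\rm DM}[x,Y_1]$, where
\be
  Q_{\rm DM}[x,y]=\begin{pmatrix}1-2xy&2(x-xyx)\\2y&-1+2yx\end{pmatrix}
\label{DM}
\ee
is the Dyson--Maleev matrix. On $Q_{\rm DM}[x,y]$, the first term of
(\ref{action}) equals $\Tr\partial_t(xy-yx)=\Tr(y\hat\partial x)$. By the
Leibniz rule and the cyclicity of the trace, the second term equals
\be
  -\frac12\Tr\big[(xy)'(xy)'+(yx)'(yx)'+2(x-xyx)'y'\big]
  =-\Tr(x'y'+x'yx'y).
\ee
As $-\Tr x'y'=\Tr yx''$, the two terms add up to $S_4[x,y]$. Therefore
\be
  S_{\rm rat}[x,y]=S_4[x,Y_1].
\label{step1}
\ee

{\it Step 2: one contraction.} Let $V$ be the derivation defined by $Vx=0$
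and $Vy=yxy$. It replaces one field $y$ by $yxy$ in all possible ways, so that
$VS_0=\Tr(yxy\,\hat Lx)$. For any product $\Phi$ of observables and vertices,
\be
  \corr{\Phi\,VS_0}_0=g\,\corr{V\Phi}_0 .
\label{step2}
\ee
To see this, sort the pairings on the left by the partner of the factor
$\hat Lx$ in $VS_0$. Both fields $y$ in $VS_0$ are neighbors of $\hat Lx$
under the trace, so pairing with either of them closes a thread and gives
zero. Pairing with a field $y_{34}$ in $\Phi$ replaces that field by
$g\,(yxy)_{34}$, according to (\ref{eq-motion}). This shortens two threads by
one strand each, and neither opens nor closes a thread. The sum over the
fields $y$ in $\Phi$, and over the pairings of the remaining fields, is the
right-hand side of (\ref{step2}).

{\it Step 3: the flow.} We have $V[y(xy)^n]=(n+1)\,y(xy)^{n+1}$, and so
(\ref{Ys}) gives $(\partial_s+V)Y_s=0$. Thus the derivation $\partial_s+V$
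annihilates every function of $x$ and $Y_s$. In
\be
  \Phi_s=F[x,Y_s]\,\exp\frac{S_0[x,y]-S_4[x,Y_s]}{g}
\ee
it acts only on $S_0$, whence $(\partial_s+V)\Phi_s=g^{-1}\Phi_s\,VS_0$.
By (\ref{step2}),
\be
  \partial_s\corr{\Phi_s}_0
  =g^{-1}\corr{\Phi_s\,VS_0}_0-\corr{V\Phi_s}_0=0 .
\ee
At $s=0$, the average $\corr{\Phi_s}_0$ is the right-hand side of
(\ref{theorem}). At $s=1$ it is the left-hand side, by (\ref{step1}). The
theorem is proved.

Two consequences connect (\ref{theorem}) with the formulation in
Ref.~\onlinecite{IS06}. First, every correlation function of $Q$ can be
computed with the single internal vertex of (\ref{S4}) and the polynomial
external vertices (\ref{DM}).

Second, the substitution $y\mapsto Y_1$ is invertible, so for every observable
\be
  \corr{F[x,y]}_{\rm rat}=\corr{F[x,\,y(1-xy)^{-1}]} .
\ee
All internal vertices of order higher than four have disappeared from the
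right-hand side. In particular, the propagator $\corr{x_{12}y_{34}}_{\rm rat}$
is the kernel of $g(\hat L-\Sigma)^{-1}(1+\zeta)$. Here $\Sigma$ is the
self-energy made of quartic vertices, which is the one evaluated in
Ref.~\onlinecite{IS06}. The irreducible block $\zeta$ ends at the external
vertex $yxy+yxyxy+\dots$. It accounts for the shrinking of the outgoing
diffuson and is not to be included in $\Sigma$.

\section{Loop corrections to the diffusion coefficient}
\label{section-D}

We now take $\vp=vt$ and choose the unit of time so that
$\Gamma v^2=\alpha\Delta^3=1$. Then $g=1/(2\pi\alpha^{1/3})$ and
$X'_{12}=(t_1-t_2)X_{12}$, and the prime commutes with $\hat\partial$.

For words $A=x\cdots x$, $B=y\cdots y$, $X=x\cdots y$ and $Z=y\cdots x$, we
write $A\cdot B=A_{12}B_{34}$ and $X\otimes Z=X_{14}Z_{32}$. A diagram for
either product has two threads, $t_1\to t_4$ and $t_2\to t_3$, and each of
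them passes once through every line. We may therefore put
\be
  \corr{\dots}=g\,\delta(t_1-t_2+t_3-t_4)\,\red{\dots},
\ee
where $\red{\dots}$ depends on $\eta=t_1-t_2$ and $t=t_1-t_4$. We always take
$t>0$ and drop terms supported at $t=0$. A diagram with $n$ lines is an
integral of a smooth function over the simplex $T_1+\dots+T_n=t$. Under the
average,
\be
  A'\cdot B=-A\cdot B'=\eta\,A\cdot B,
  \qquad
  X'\otimes Z=-X\otimes Z'=t\,X\otimes Z .
\label{primes}
\ee

The diffusion coefficient is defined in Ref.~\onlinecite{IS06} through the
correlator ${\cal D}_\eta(t)$ of the two off-diagonal blocks of $Q$. By
(\ref{theorem}) and (\ref{DM}), this definition becomes
\be
  \frac{D}{\alpha}=-\lim_{t\to\infty}\frac1{2t}\,
  \partial_\eta^2{\cal D}_\eta(t)\Big|_{\eta=0},
  \qquad
  {\cal D}_\eta(t)=\red{N\cdot y},\qquad N=x-xyx .
\label{D-def}
\ee
We shall prove that {\it this limit exists in each order in $g$ and vanishes
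in every order but the zeroth}. The plan is to write the correction as the
time integral of a correlator, and then to recognize that correlator as a
total derivative.

\subsection{Equations of motion}

Let $u=x'$, and let the dot be the derivation which commutes with the prime
and satisfies
\be
  \dot x=-x''+2uyu,\qquad \dot y=y''+2(yuy)' .
\label{dot}
\ee
By (\ref{eq-motion}) and Wick's theorem, inside $\corr{\dots}$ we may replace
\be
  \hat\partial x_{ab}\to\dot x_{ab}+g\frac{\delta}{\delta y_{ba}},
  \qquad
  \hat\partial y_{ba}\to\dot y_{ba}-g\frac{\delta}{\delta x_{ab}} .
\ee
The cubic terms of (\ref{dot}) come from pairings with a vertex, and the
functional derivatives act on the other fields of the observable. When
$\hat\partial$ is applied to a whole word, the derivatives acting within that
word cancel in pairs. Those acting on the second word form the bracket
\be
  \{A,B\}=\int dt_a\,dt_b\left(
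  \frac{\delta A_{12}}{\delta x_{ab}}\frac{\delta B_{34}}{\delta y_{ba}}
  -\frac{\delta A_{12}}{\delta y_{ba}}\frac{\delta B_{34}}{\delta x_{ab}}
  \right).
\ee
On $A$ the operation $\hat\partial$ amounts to $\partial_t$, and on $B$ to
$-\partial_t$. Hence
\be
  \partial_t\red{A\cdot B}
  =\red{\dot A\cdot B+g\{A,B\}}
  =\red{-A\cdot\dot B+g\{A,B\}} .
\label{SD1}
\ee
The average of $X\otimes Z$ is invariant under a common shift of all four
times. The two brackets produced by this shift cancel by antisymmetry, and so
\be
  \red{\dot X\otimes Z+X\otimes\dot Z}=0 .
\label{SD2}
\ee

We introduce
\be
  w=y'+yuy,\qquad K=xwx,\qquad q_{12}=\frac{y_{12}}{t_1-t_2},\qquad J=quq .
\ee
Then $q'=y$ and $\dot q=y'+2yuy$. The denominator of $q$ is dealt with in
Appendix \ref{A:bracket}. The following identities are checked by expanding
both sides with the Leibniz rule:
\begin{subequations}
\begin{gather}
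  \dot N=-N''-2K',
\label{cons-N}\\
  (xy)\dot{}=2(xw)'-(xy)'',\qquad (yx)\dot{}=2(wx)'-(yx)'',
\label{cons-xy}\\
  \dot J=-2yuy+(yuq+quy-qu'q+2quyuq)' .
\label{cons-J}
\end{gather}
\end{subequations}
The last identity says that $q+quq$ is a conserved density. It is analogous
to the nonlocal charges of integrable $\sigma$-models~\cite{LP78}. Indeed,
the equations for $u$ and $y$ have the form of a matrix derivative nonlinear
Schr\"odinger system~\cite{KN78}. No results on integrability are used below.

\subsection{The correction as a total derivative}

Put $G=\red{K\cdot y}$. At $t>0$ we have $\{N,y\}=0$ and
$\{K,y\}=\eta\,xy\otimes yx$, because differentiation with respect to an $x$
at the end of a word gives a term supported at $t=0$. We apply the first form
of (\ref{SD1}) to ${\cal D}$ and the second form to $G$. With (\ref{cons-N})
and (\ref{primes}), this gives
\be
  (\partial_t+\eta^2){\cal D}=-2\eta G,
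  \qquad
  (\partial_t+\eta^2)G=\eta\,C_\eta,
  \qquad
  C_\eta(t)=\red{2K\cdot yuy+g\,xy\otimes yx}.
\ee
A diagram with $n$ lines is $O(t^{n-1})$ at small $t$, so ${\cal D}\to1$ and
$G\to0$ as $t\to+0$. Expanding in $\eta$, we obtain
\be
  -\frac12\,\partial_t\partial_\eta^2{\cal D}_\eta(t)\Big|_{\eta=0}
  =1+2\int_0^tC_0(\tau)\,d\tau .
\label{Kubo}
\ee

Now set $\eta=0$ and consider $M(t)=\red{K\cdot J}$. The primed term of
(\ref{cons-J}) drops out by (\ref{primes}), and (\ref{SD1}) becomes
\be
  \partial_tM=\red{2K\cdot yuy+g\{K,J\}} .
\label{dM}
\ee
The bracket is evaluated in Appendix \ref{A:bracket}:
\be
  \{K,J\}=2\,xy\otimes yx-\frac1t\,(xw\otimes yx-xy\otimes wx).
\label{bracket}
\ee
Equation (\ref{SD2}) with $X=xy$ and $Z=yx$, combined with (\ref{cons-xy}) and
(\ref{primes}), reads
\be
  \red{xw\otimes yx-xy\otimes wx}=t\,\red{xy\otimes yx}.
\ee
Thus $\red{\{K,J\}}=\red{xy\otimes yx}$, and (\ref{dM}) turns into
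\be
  C_0(t)=\partial_tM(t).
\label{total-derivative}
\ee

Appendix \ref{A:decay} shows that every diagram for $M(t)$ tends to zero both
as $t\to0$ and as $t\to\infty$. The right-hand side of (\ref{Kubo}) therefore
equals $1+2M(t)$ and tends to one, order by order in $g$. Averaging it over
$[0,t]$ gives the limit (\ref{D-def}), and we conclude that
\be
  d_2=d_4=d_6=\dots=0 .
\ee

For example, the two-loop term of $M$ is
\be
  g^2\int_{T_1+T_2+T_3=t}
  \frac{(T_1-T_3)^2\,e^{-(T_1+T_2)(T_2+T_3)(T_3+T_1)}}{(T_1+T_2)(T_2+T_3)}
  \,dT_1dT_3
  =g^2\left(\frac{t^2}{2}-\frac{t^5}{15}+\dots\right).
\ee
The two diagrams for $C_0$ of the same order add up to $g^2(t-t^4/3+\dots)$,
as (\ref{total-derivative}) requires.

\section{Discussion}
\label{section-discussion}

The two combinatorial calculations of Ref.~\onlinecite{IS06} have simple
counterparts in Section \ref{section-cancellation}. The sum over trees of
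shrunken diffusons is replaced by the geometric series (\ref{Ys}). The sum
over cycles is replaced by the remark that both fields $y$ in
$\Tr(yxy\,\hat Lx)$ stand next to $\hat Lx$. The drive enters only through
(\ref{eq-motion}) and the Leibniz rule, which is why a general $\vp(t)$
requires no extra work.

The vanishing of the corrections to $D$ is more special. It uses the fact
that the prime commutes with time translations, and so applies only to the
linear drive.

Both results are statements about the loop expansion of the $\sigma$-model,
whose derivation from random matrices we have taken from
Ref.~\onlinecite{skvor}. They do not exclude corrections to $D(\alpha)$ that
are smaller than every power of $1/\alpha$. The conjecture $D=\alpha$ at
finite $\alpha$ is not proved here.

\appendix

\section{The bracket $\{K,J\}$ and its regularization}
\label{A:bracket}

\subsection{Evaluation of the bracket}

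We work at $\eta=0$, so that $t_1=t_2$ and $t_3=t_4$. If $A=A_1xA_2$ and
$B=B_1yB_2$, the displayed pair of fields contributes $A_1B_2\otimes B_1A_2$
to $\{A,B\}$. A pair with $y$ in $A$ and $x$ in $B$ contributes the same
expression with a minus sign. Any time differences carried by the removed
fields remain as factors.

For $K=xy'x+xyuyx$ and $J=quq$, there are four groups of terms at $t>0$.
\begin{itemize}
\item[(i)]
The outer fields $x$ of $K$ and the fields $q$ give
$t^{-1}(xw\otimes qu-uq\otimes wx)$.
\item[(ii)]
The field $u$ of $K$ and the fields $q$ give
$-xyuq\otimes yx-xy\otimes quyx$.
\item[(iii)]
A field $y_{ab}$ of $K$ and the field $u$ of $J$ give $A_1q\otimes qA_2$
multiplied by $t_a-t_b=(t_a-t_4)+(t_3-t_b)$. This equals
$A_1y\otimes qA_2+A_1q\otimes yA_2$. The word $xyuyx$ thus gives
\[
  xy\otimes quyx+xq\otimes yuyx+xyuy\otimes qx+xyuq\otimes yx .
\]
\item[(iv)]
For the field $y'$ of $K$ the factor $t_a-t_b$ is squared, which gives
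$xy'\otimes qx+2\,xy\otimes yx+xq\otimes y'x$.
\end{itemize}
The sum is
\be
  2\,xy\otimes yx+xw\otimes(qx+t^{-1}qu)+(xq-t^{-1}uq)\otimes wx .
\ee
By (\ref{primes}), we may replace $qx$ by $-(yx+qu)/t$ in the second term and
$xq$ by $(uq+xy)/t$ in the third. This yields (\ref{bracket}).

\subsection{Regularization}

To justify (\ref{dM}), we replace $J$ by $q^-uq^+$, where
$q^\pm_{ab}=y_{ab}/(t_a-t_b\pm i\eps)$. The coefficients are now smooth and
translation invariant, so (\ref{SD1}) applies. We set $\eta=0$ and let
$\eps\to0$ in each diagram at $t>0$.

The inner time argument of each $q$ is also an argument of a field $x$ or $u$.
Up to sign, the difference $t_a-t_b$ in the denominator is therefore the
length of a nonempty final part of a thread, and it is nonzero almost
everywhere. There are three possibilities for a denominator.
\begin{itemize}
\item[(a)]
The same difference stands in the numerator, and the ratio is bounded. This
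happens when $q$ meets a primed $x$, through a line or in the bracket, and
when its $y$ is replaced by $\dot y=(y'+2yuy)'$.
\item[(b)]
The difference is $\pm t$. This happens when $q$ meets an outer $x$ of $K$ in
the bracket.
\item[(c)]
A line joins $q$ to an outer $x$ of $K$. We call such a line {\it singular}.
Since the diagram has more than one line, a singular line is the first on one
thread and the last on the other. If its length is $T$, the difference is
$\pm(t-T)$.
\end{itemize}
At most one line has $T>t/2$, and $(t-T)^{-1}$ is integrable over the simplex
if there are at least three lines. For all such diagrams, dominated
convergence allows us to put $\eps=0$, locally uniformly in $t>0$.

Diagrams with two lines arise only from $\{xy'x,J\}$, and here we add the
terms before taking the limit. The contributions (i) and (iv) to this bracket
combine into the integral of $x_{1a}y_{a4}y_{3b}x_{b2}$ with the coefficient
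\be
  2-\frac{\mu-\nu-2i\eps}{t+i\eps}+\frac{i\eps}{\nu}-\frac{i\eps}{\mu},
  \qquad \mu=t_a-t_4+i\eps,\quad \nu=t_3-t_b-i\eps .
\ee
This coefficient is bounded and tends almost everywhere to the one in
(\ref{bracket}). Hence (\ref{dM}) holds with the bracket given by
(\ref{bracket}).

\section{Behavior of $M(t)$ at short and long times}
\label{A:decay}

Fix a diagram for $M(t)$. It has $n\ge3$ lines. Let $\eta_i$ be the
difference between the retarded and advanced times on the line $i$. Up to a
constant factor, the diagram equals
\be
  \int_{\sum T_i=t}P\,e^{-\Theta},\qquad \Theta=\sum_i\eta_i^2T_i ,
\ee
where $P$ is a product of powers of the $\eta_i$.

We say that two lines {\it cross}\/ if the threads pass through them in
opposite orders. At $\eta=0$, the difference $\eta_i$ is a signed sum of the
lengths of the lines crossing $i$, and so $|\eta_i|\le t$. The first lines of
the two threads are distinct and cross each other, and the same is true of
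the last lines. We call these the {\it end lines}\/ and all others
{\it ordinary}. A singular line is an end line that is both first and last.

Every field $x$ carries a prime, except the two outer ones in $K$, which
begin the threads. The two fields $q$ end the threads. Hence $P$ contains a
factor $\eta_i$ for each ordinary line, a factor $1/\eta_i=\pm1/(t-T_i)$ for
each singular line, and no factor for the other end lines. The term $xy'x$ of
$K$ supplies one extra factor $\eta_i$.

Thus $P$ is homogeneous of degree $n-4$ or $n-3$. It is integrable by
Appendix \ref{A:bracket}, so $\int|P|$ is proportional to $t^{2n-5}$ or
$t^{2n-4}$. This proves that the diagram vanishes as $t\to0$.

It also shows that, as $t\to\infty$, the region $\Theta>\ln^2t$ contributes
less than any power of $t$. Consider the region $\Theta\le\ln^2t$, and let
$\lesssim$ denote inequality up to a constant times a power of $\ln t$. If the
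lines $i$ and $k$ cross, then $|\eta_i-\eta_k|\ge T_i+T_k$, and
\be
  \Theta\ge\frac{T_iT_k}{T_i+T_k}(\eta_i-\eta_k)^2\ge T_iT_k(T_i+T_k).
\ee
Hence $T_iT_k\lesssim1$ for crossing lines, and
$|\eta_i|\lesssim\min(t,1/T_i)$ for every line.

We split the region according to which line $j$ is the longest, so that
$T_j\ge t/n$. The lines crossing $j$ have lengths $\lesssim t^{-2}$, and
therefore $|\eta_j|\lesssim t^{-2}$. We integrate over all lengths except
$T_j$. An ordinary line then contributes
$\lesssim\int_0^t\min(t,1/T)\,dT\lesssim1$, or $\lesssim t^{-2}$ if it is the
line $j$. The extra factor in $P$ is at most $t$. There are three cases.
\begin{itemize}
\item[(i)]
No line is singular. The end lines form two disjoint crossing pairs. A pair
contributes the area of the set $TT'\lesssim1$ in $[0,t]^2$, which is
$\lesssim1$; if the pair contains $j$, it contributes $\lesssim t^{-2}$.
Wherever $j$ lies, the total is $\lesssim t\cdot t^{-2}$.

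\item[(ii)]
Some line is singular, but $j$ is not. A singular line crosses $j$ and has
$|\eta_i|\ge T_j$, so it contributes $\lesssim t^{-3}$. There are at most two
other end lines, and each contributes $\lesssim t$. If $j$ is one of them, its
length is not integrated over, and the total is
$\lesssim t\cdot t^{-3}\cdot t$. If $j$ is ordinary, the total is
$\lesssim t\cdot t^{-3}\cdot t^2\cdot t^{-2}$.

\item[(iii)]
The line $j$ is singular. It crosses all the other $n-1$ lines, whose lengths
are therefore $\lesssim t^{-2}$. The integral of
$1/|\eta_j|=1/\sum_{i\ne j}T_i$ over these lengths is
$\lesssim t^{-2(n-2)}$. The rest of $P$ has degree at most $n-2$ and is
$O(t^{n-2})$, since a second singular line has $|\eta_i|\ge t/n$. The total
is $\lesssim t^{2-n}\le t^{-1}$.
\end{itemize}
In all cases the diagram is bounded by $t^{-1}$ times a power of $\ln t$, and
so it tends to zero as $t\to\infty$.

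\begin{thebibliography}{99}

\bibitem{wilkinson}
M. Wilkinson, J. Phys. A {\bf 21}, 4021 (1988).

\bibitem{skvor}
M. A. Skvortsov, Phys. Rev. B {\bf 68}, 041306(R) (2003);
arXiv:cond-mat/0211200.

\bibitem{SBK04}
M. A. Skvortsov, D. M. Basko, and V. E. Kravtsov, JETP Lett. {\bf 80}, 54
(2004); arXiv:cond-mat/0404632.

\bibitem{IS06}
D. A. Ivanov and M. A. Skvortsov, Nucl. Phys. B {\bf 737}, 304 (2006);
arXiv:cond-mat/0511030.

\bibitem{GRS97}
I. A. Gruzberg, N. Read, and S. Sachdev, Phys. Rev. B {\bf 56}, 13218 (1997).

\bibitem{Dyson56}
F. J. Dyson, Phys. Rev. {\bf 102}, 1217 (1956).

\bibitem{Maleev57}
S. V. Maleev, Zh. Eksp. Teor. Fiz. {\bf 33}, 1010 (1957).

\bibitem{IS08}
D. A. Ivanov and M. A. Skvortsov, J. Phys. A {\bf 41}, 215003 (2008);
arXiv:0801.2180.

\bibitem{MH10}
J. M\"uller-Hill, {\it A proof of the continuous Dyson-Maleev
representation}, arXiv:1012.4721.

\bibitem{tHV73}
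G. 't Hooft and M. Veltman, {\it Diagrammar}, CERN Report 73-9 (1973).

\bibitem{JF10}
T. Johnson-Freyd, {\it On the coordinate (in)dependence of the formal path
integral}, arXiv:1003.5730.

\bibitem{Kolokolov00}
I. V. Kolokolov, JETP Lett. {\bf 72}, 138 (2000); see also the account in
Sec.~1 of Ref.~\onlinecite{MH10}.

\bibitem{KA99}
A. Kamenev and A. Andreev, Phys. Rev. B {\bf 60}, 2218 (1999).

\bibitem{LP78}
M. L\"uscher and K. Pohlmeyer, Nucl. Phys. B {\bf 137}, 46 (1978).

\bibitem{KN78}
D. J. Kaup and A. C. Newell, J. Math. Phys. {\bf 19}, 798 (1978).

\end{thebibliography}

\end{document}
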